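# Online Learning of Markov Equilibria: Linear in the States, Exponential in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a Markov $\varepsilon$-coarse correlated equilibrium (CCE) in a general-sum Markov game with $m$ players, $S$ states, horizon $H$ and at most $A$ actions per player. The best known bound that avoids the curse of multi-agency is $\widetilde O(H^6S^2A/\varepsilon^2)$ episodes. Linear dependence on $S$ is known with a simulator or with a history-dependent output. For every fixed $H\ge3$, we give a decentralized online algorithm that outputs a Markov $\varepsilon$-CCE after $\widetilde O(SA/\varepsilon^H)$ episodes. We then prove that the exponent $H$ is optimal: the minimax sample complexity is
$$\widetilde\Theta\big(\min\{SA/\varepsilon^{H},\ S^2A/\varepsilon^2\}\big).$$
The matching lower bound assumes random rewards, $S\ge16$, $A\ge1/\varepsilon$, at least polylogarithmically many players, and $\varepsilon$ below an inverse polylogarithmic threshold. A weaker version holds for every $A\ge2$. It shows that for no $c>0$ is there an algorithm with sample complexity $S^{2-c}\,\mathrm{poly}(H,m,A,1/\varepsilon)$.

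## 1 Introduction

Markov games (Shapley, 1953) model several agents who act in a common environment and pursue different goals. The usual learning target in the general-sum case is a coarse correlated equilibrium. A main concern is the *curse of multi-agency*, meaning sample complexity that grows with the number of joint actions. One would also like the output to be *Markov*, so that play depends only on the current step and state.

V-learning avoids the curse and is linear in $S$ (Song et al., 2022; Jin et al., 2024; Mao et al., 2022), but its output depends on the history. Zhou et al. (2026) recently sharpened its bound to $\widetilde O(H^4SA/\varepsilon^2)$ episodes. They also obtained an optimal bound for Markov output with a simulator, and left open whether their online rate can be attained with a Markov output. The best online bound for Markov output is $\widetilde O(H^6S^2A/\varepsilon^2)$ (Cui et al., 2023; Wang et al., 2023).

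Since $S$ is often the largest parameter, we ask whether a Markov CCE can be learned online with linear dependence on $S$, and at what price.

**Contributions.**

- **An algorithm linear in $S$.** We add a freezing rule to stage-based V-learning. For $H\ge3$ it returns a Markov $\varepsilon$-CCE after $H^{O(H)}\cdot\widetilde O(SA/\varepsilon^H)$ episodes (Theorem 3.1). Training needs no communication and no shared randomness. To our knowledge, this is the first online bound for Markov CCE that is linear in $S$ and avoids the curse of multi-agency.
- **A matching lower bound.** For fixed $H\ge3$, even a centralized learner needs $\widetilde\Omega(\min\{SA/\varepsilon^H,S^2A/\varepsilon^2\})$ episodes (Theorem 4.1 and Corollary 4.2). This assumes random rewards, $S\ge16$, polylogarithmically many players, $\varepsilon$ below an inverse polylogarithmic threshold, and $A\ge\min\{1/\varepsilon,S^{1/(H-2)}\}$.
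- **No subquadratic polynomial bound.** No algorithm is subquadratic in $S$ by a fixed power and polynomial in $H,m,A,1/\varepsilon$. This holds even with two actions per player and deterministic rewards (Corollary 4.3), so the question of Zhou et al. has a negative answer.

### 1.1 Related Works

**Table 1:** Learning an $\varepsilon$-CCE, without logarithmic factors. Online bounds count episodes. Our rows fix $H\ge3$, and the last row assumes the conditions of Corollary 4.2.

| Result | Sample complexity | Markov | Protocol |
|---|---|---|---|
| Li et al. (2022) | $H^4S\sum_iA_i/\varepsilon^2$ | ✓ | Simulator |
| Zhou et al. (2026) | $H^4SA/\varepsilon^2$ | ✓ | Simulator |
| Zhou et al. (2026) | $H^4SA/\varepsilon^2$ | ✗ | Online |
| Liu et al. (2021) | $H^4S^2\prod_iA_i/\varepsilon^2$ | ✓ | Online |
| Daskalakis et al. (2023) | $H^{11}S^3A/\varepsilon^3$ | ✓ | Online |
| Cui et al. (2023); Wang et al. (2023) | $H^6S^2A/\varepsilon^2$ | ✓ | Online |
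| **Theorem 3.1** | $SA/\varepsilon^H$ | ✓ | Online |
| **Lower bound (Corollary 4.2)** | $\min\{SA/\varepsilon^H,S^2A/\varepsilon^2\}$ | ✓ | Online |

The previous lower bound scales as $SA/\varepsilon^2$ for fixed $H$ and already holds with a simulator (Li et al., 2022). Other hardness results concern stationary equilibria (Daskalakis et al., 2023) or independent no-regret learning (Foster et al., 2023). They do not apply to our problem.

Our algorithm takes its stages from Mao et al. (2022) and Zhou et al. (2026). It gives unexplored states the largest possible value, as in Brafman and Tennenholtz (2002) and Daskalakis et al. (2023).

Our lower bound uses a hidden sequence of tasks, in the spirit of the path constructions of Hart and Nisan (2018). It also uses bandit change of measure (Auer et al., 2002) and polynomial designs (Nisan and Wigderson, 1994). One obstacle is that an approximate CCE need not respect a long chain of dominance arguments, as studied by Wu et al. (2022).

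## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $m,S,A,1/\varepsilon$ and the inverse failure probability. When $H$ is fixed, the hidden constants and logarithmic powers may depend on $H$.

**Markov Games.** Player $i\in[m]$ has $A_i\le A$ actions, where $A\ge2$. Each episode starts at a fixed state $s_1$ and lasts $H$ steps. If joint action $\boldsymbol a$ is played in state $s$ at step $h$, the next state is drawn from $\mathbb P_h(\cdot\mid s,\boldsymbol a)$. Player $i$ receives an independent random reward in $[0,1]$ with mean $r_{i,h}(s,\boldsymbol a)$.

**Policy and Value Function.** A Markov policy $\pi$ gives a distribution $\pi_h(\cdot\mid s)$ over joint actions, sampled afresh at every step. We write $\pi_{-i,h}$ for its marginal on the players other than $i$. A distribution in place of an action denotes an expectation. The value and the best-response value vanish at step $H+1$ and satisfy
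$$V^\pi_{i,h}(s)=(r_{i,h}+\mathbb P_hV^\pi_{i,h+1})(s,\pi_h),\qquad V^{\dagger,\pi}_{i,h}(s)=\max_{a_i}\,(r_{i,h}+\mathbb P_hV^{\dagger,\pi}_{i,h+1})(s,a_i\times\pi_{-i,h}).\tag{1}$$

**Definition 2.1.** A Markov policy $\pi$ is a *Markov $\varepsilon$-CCE* if $V^{\dagger,\pi}_{i,1}(s_1)-V^\pi_{i,1}(s_1)\le\varepsilon$ for all $i$.

**Online Setting.** The learner plays whole episodes. Let $T^\star(m,H,S,A,\varepsilon)$ be the least episode budget with which some algorithm outputs a Markov $\varepsilon$-CCE with probability at least $2/3$ in every game of this size. The algorithm may control all players and see all rewards.

## 3 Learning a Markov CCE with Linear Dependence on the Number of States

### 3.1 Algorithm Description

Improving the policy at one state can change other players' values by a large amount. This can invalidate the policies at all earlier states. Our algorithm avoids the problem by writing the policy at each step $h\ge3$ at most once per state. It *freezes* a state only when nearly all of its observed successors are already frozen. The first two steps are treated differently, because the single state at step 1 is cheap to solve again.

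Each pair $(h,s)$ has a *record*. It consists of a policy $\hat\pi_h(\cdot\mid s)$, upper values $U_{i,h}(s)$, and a width $w_h(s)$ common to all players. For a large absolute constant $C_1$, set
$$\iota=C_1H\log\frac{2mHSA}{\varepsilon\delta},\qquad b(n)=10H\iota\sqrt{A/n},\qquad N=\big\lceil A(320H^2\iota/\varepsilon)^2\big\rceil .$$
The thresholds are $\omega_1=\varepsilon$ and $\omega_h=(H-h+1)\varepsilon/(8H)$ for $3\le h\le H+1$.

Visits to $(h,s)$ are divided into *stages*. Their length is $N$ if $h\ne2$, and successively $1,2,4,\dots$ if $h=2$. In every stage each player runs a fresh copy of Exp3-IX (Neu, 2015).

**Algorithm 1: V-Learning with Freezing**

1. For all $h\le H$ and $s$, let $\hat\pi_h(\cdot\mid s)$ be uniform, $U_{i,h}(s)=H-h+1$ and $w_h(s)=H$. Set $U_{i,H+1}=w_{H+1}=0$.
2. In each episode, for $h=1,\dots,H$:
   - If $(h,s_h)$ is frozen, the players act uniformly at random and go on to the next step.
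   - Otherwise player $i$ draws an action from her Exp3-IX copy at $(h,s_h)$. She observes her reward $R_i$ and $s_{h+1}$, and feeds it the loss $1-(R_i+U_{i,h+1}(s_{h+1}))/H$.
   - If this completes a stage of length $n$, let $\hat v_i$ and $\hat w$ be the stage averages of $R_i+U_{i,h+1}(s_{h+1})$ and $w_{h+1}(s_{h+1})$. If $h\neq2$ and $\hat w+2b(n)>\omega_h$, the stage *fails* and is discarded. Otherwise execute Step 3.
3. Set $\hat\pi_h(\cdot\mid s_h)$ to the average of the stage's product policies, and set
$$U_{i,h}(s_h)=\min\{\hat v_i+b(n),H-h+1\},\qquad w_h(s_h)=\min\{\hat w+2b(n),H\}.$$
   - If $h\ge3$, freeze $(h,s_h)$.
   - If $h=2$, abandon the current stage at $(1,s_1)$ and start a new one.
   - If $h=1$, stop and return $\hat\pi$.

Widths and stopping decisions depend only on the observed states. Each player can therefore run her part alone. Executing the output requires a shared random index at each step.

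### 3.2 Main Results

**Theorem 3.1.** *Let $H\ge3$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 always stops within*
$$T_0=\big\lceil32\,\iota SN\,(16H^2/\varepsilon)^{H-2}\big\rceil=H^{O(H)}\cdot\widetilde O(SA/\varepsilon^H)$$
*episodes. With probability at least $1-\delta$, its output is a Markov $\varepsilon$-CCE.*

For $h\ge3$, a failed stage sends at least an $\varepsilon/(16H^2)$ fraction of its visits to unfrozen successors. Work at one step can thus be charged to work at the next. The proof is in Appendix C.

## 4 A Matching Lower Bound

### 4.1 Description of the Hard Games

The game consists of independent copies of a gadget with $K$ tasks. Each task is a bandit problem at the bottom of a *maze*, and solving it reveals a password. A maze can be reached by *probes*, which succeed with probability about $\varepsilon$ per step, or by a *highway*.

Probes are frequent enough to pass incentives back to the states at step 2, called *hubs*. There the players search for a boundary between solved and unsolved tasks and display the passwords they find. This activates a second bandit problem, whose solution opens the highway to the next task. That task is then visited often, so an equilibrium must solve it. A Markov policy also solves it for visitors who arrive by a probe, so the boundary moves on. Hence an equilibrium must solve the last task.

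The learner must pay for this progress either by probing or by solving a new bandit problem at a random hub for every task. We now give the full construction.

**Parameters.** Let $C_0$ and then $C$ be large absolute constants. Define
$$L=H+\lceil\log_2(SA/\varepsilon)\rceil,\qquad\bar\varepsilon=L^C\varepsilon,\qquad\Phi=\min\big\{S,\ \bar\varepsilon^{-(H-2)},\ (A/\bar\varepsilon)^{(H-2)/2}\big\}.\tag{2}$$
Assume $H\ge3$, $S\ge16$ and $\bar\varepsilon\le1$. Let $K=2^D$ be the largest power of two not exceeding $\max\{4,\Phi/L\}$. Set
$$J=\Big\lfloor\frac S{K(D+2)}\Big\rfloor,\quad F=\min\{K,(A-1)^{H-2}\},\quad k=30L,\quad p=C_0L^8\varepsilon,\quad\eta=\frac1{16D}.$$
Let $Q$ be a prime in $[16D^2,32D^2]$.

A *payoff* $u\in[-1,1]$ means a Bernoulli reward with mean $(1+u)/2$. Unspecified payoffs are zero. Unassigned transition probability leads to an absorbing state.

**Nodes.** There are $J$ copies, each with $K$ hubs and nodes $1,\dots,K$. From $s_1$ the game moves to one of the $JK$ hubs uniformly at random.

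Let $|v|$ be the largest power of two dividing $v$. The nodes $v<K$ form a binary search tree with root $K/2$. An even node $v$ has children $v\pm|v|/2$, and the depth of $v$ is $d(v)=D-\log_2|v|$. Define
$$\mathrm{Pre}(0)=\emptyset,\qquad\mathrm{Pre}(v)=\{v\}\cup\mathrm{Pre}(v-|v|).$$
This set consists of $v$ and the ancestors at which the path to $v$ turns right. For $v<K$, let $f_v$ be the polynomial over $\mathbb Z_Q$ whose coefficients are the binary digits of $v$. Two distinct such polynomials agree at a uniform point with probability at most $D/Q\le\eta$.

Maze $v$ is a tree of states at steps $3,\dots,H$, attached to a virtual root. Every non-leaf has at most $A-1$ children. There are $F_v=\min\{|v|,F\}$ leaves, all at step $H$. The children of the virtual root are called *entrances*.

**Hidden variables.** In each copy the following are uniform and independent:

- for each node $v$, a leaf $\lambda_v$, a vector $\theta_v\in[A]^k$ and a password $c_v\in\{0,1\}^k$;
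- for each hub $s$ and node $v<K$, a key $\kappa_{s,v}\in[A]^k$.

**Players.** All copies share the same players. Each player has action set $[A]$, and her action matters at one step only.

- At step 2 there is a *team* for each $d\in[D]$. It has an auditor, a guide, $k$ relays and $k$ solvers. It also has one left and one right navigator for each pair $(\xi,y)\in\mathbb Z_Q^2$.
- Each step $3\le h<H$ has a guide and $k$ relays. Step $H$ has $k$ solvers.

This gives $O(L^5)$ players. A relay *shows* the bit 1 if it plays action 1, and 0 otherwise. A left navigator *moves* if it plays action 1, and otherwise passes. A right navigator passes if it plays action $A$, and otherwise moves and names an entrance. Guides and auditors name a child or an entrance. Naming uses fixed surjections from actions.

**Mazes.** At a non-leaf state, the game moves to the child named by the guide with probability $(1+\sigma)p$. Here $\sigma$ is the number of that step's relays showing 1. These transitions count as probes.

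A non-leaf state of maze $v$ *fires* if the relays show $c_v$. The leaf $\lambda_v$ fires if the solvers play $\theta_v$, and no other leaf fires. At $\lambda_v$, solver $j$ has payoff $p$ if it plays $\theta_{v,j}$.

When a state of maze $v$ fires at step $h\ge4$, the guide of step $h-1$ gets payoff $1$, and relay $j$ of step $h-1$ gets $2c_{v,j}-1$. When $h=3$ and $v<K$, these payoffs go to the guide and relays of team $d(v)$. In that case the team's auditor and right navigators also get $1$, and its left navigators get $-1$.

**Highways.** Highway $v$ has one state at each step $3\le h<H$. On reaching step $h$ by the highway, the game exits with probability $1/(H-h+1)$ to the step-$h$ state on the path to $\lambda_v$. Otherwise it stays on the highway. The exit step is therefore uniform on $\{3,\dots,H\}$.

**Hubs.** Payoffs and transition probabilities at hub $s$ are the averages of the following quantities over independent uniform seeds $\xi_1,\dots,\xi_D\in\mathbb Z_Q$.

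A walk starts at node $K/2$. At a node $v$ of depth $d$, it consults the two navigators of team $d$ with index $(\xi_d,f_v(\xi_d))$. If exactly one of them moves and $d<D$, the walk continues in that direction. Otherwise it ends.

Call $v$ *unlocked* if the relays of team $d(u)$ show $c_u$ for every $u\in\mathrm{Pre}(v)$. For each node $v$ on the walk, these rules apply to team $d(v)$ and maze $v$:

1. If the consulted left navigator moves, it gets payoff $p\eta$. The entrance named by the auditor is then probed with probability $p$.
2. If the consulted right navigator moves, it gets payoff $-p(1-\eta)$. The entrance it names is then probed with probability $p$.
3. The entrance named by the guide is probed with probability $(1+\sigma)p$, where $\sigma$ counts the team's relays showing 1.
4. If $v$ is unlocked, solver $j$ gets payoff $p$ for playing $\kappa_{s,v,j}$.

Highways are opened independently of the walk. Highway 1 is always open. If the solvers of team $d$ play $\kappa_{s,v}$ for some $v$ of depth $d$, the smallest such $v$ opens highways $v$ and $v+1$. Each opening is entered with probability $1/(6D)$.

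### 4.2 Main Results

**Theorem 4.1.** *There is an absolute constant $C$ for which the following holds, with the notation (2). Let $H\ge3$, $S\ge16$, $A\ge2$, $m\ge CL^5$ and $\bar\varepsilon\le1$. Suppose an algorithm uses at most*
$$\frac{SA}{\bar\varepsilon^2}\min\big\{S,\ \bar\varepsilon^{-(H-2)},\ (A/\bar\varepsilon)^{(H-2)/2}\big\}$$
*episodes. Then in some game of this size with Bernoulli rewards, it outputs a Markov $\varepsilon$-CCE with probability at most $1/10$.*

**Corollary 4.2 (Minimax rate).** *Fix $H\ge3$. Assume the conditions of Theorem 4.1 and $A\ge\min\{1/\varepsilon,S^{1/(H-2)}\}$. Then*
$$T^\star(m,H,S,A,\varepsilon)=\widetilde\Theta\big(\min\{SA/\varepsilon^H,\ S^2A/\varepsilon^2\}\big).$$

**Corollary 4.3.** *Let $c,\gamma>0$. No algorithm learns a Markov $\varepsilon$-CCE of every game, with probability $2/3$, in $O(S^{2-c}(HmA/\varepsilon)^\gamma)$ episodes. This remains true for games with $A=2$ and deterministic rewards.*

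The proofs are in Appendix D.

## 5 Conclusion

For every fixed horizon, a Markov CCE can be learned online with linear dependence on $S$ and $A$. The cost is a factor $\varepsilon^{-H}$, and in the worst case no bound linear in $SA$ can do better.

Three questions remain open. For constant $A$ and large $S$, our bounds place the exponent of $1/\varepsilon$ only between $(H+2)/2$ and $H$. The factor $H^{O(H)}$ is not optimized. Our lower bound does not cover a constant number of players.

## A Comparison with Zhou et al. (2026)

Their simulator algorithm finishes step $h+1$ before it starts step $h$, so each state needs only one policy. Their online algorithm keeps many policies per state and selects among them using the history.

Algorithm 1 obtains the backward order online, by waiting until a state's successors are frozen. We use their device of counterfactual samples, but not their variance-aware bandit algorithm. Theorem 4.1 shows that no choice of bandit subroutine can remove the worst-case cost of waiting.

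## B Auxiliary Lemmas

**Theorem B.1 (Azuma–Hoeffding).** *A sum of $n$ martingale differences, each at most $B$ in absolute value, exceeds $B\sqrt{2n\iota}$ with probability at most $e^{-\iota}$.*

**Theorem B.2 (Neu, 2015, Theorem 1).** *Consider $n$ rounds, $A\ge2$ actions and adaptively chosen losses in $[0,1]$. With probability at least $1-\delta$, the regret of Exp3-IX is at most $2\sqrt{2An\log A}+(\sqrt{2An/\log A}+1)\log(2/\delta)$.*

**Theorem B.3 (Cui et al., 2023, algorithm PReBO).** *In the model of Section 2, a Markov $\varepsilon$-CCE can be learned with probability $1-\delta$ from $\widetilde O(H^6S^2A/\varepsilon^2)$ episodes.*

We also use the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$. It is at most $2p^2$ when $a,a'\in[1/2,3/4]$ and $|a-a'|\le p/2$.

**Lemma B.4 (Guessing a key).** *Let $\kappa$ be uniform on $[A]^k$. In round $t$ a learner chooses $a^t\in[A]^k$. It may declare at most $A/(100p^2)$ rounds informative, each before seeing that round's feedback. An informative round reveals $k$ conditionally independent bits. Bit $j$ has law $P'_j$ if $a^t_j=\kappa_j$, and law $P_j$ otherwise. These laws are determined by the past and the learner's choices, have full support, and satisfy $\mathrm{KL}(P_j\|P'_j)\le2p^2$. The conditional law of all other feedback does not depend on $\kappa$. Then $\Pr(a^t=\kappa)\le0.8^k$ for every $t$.*

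*Proof.* Let $\mathbb E_0$ refer to the process in which bit $j$ always has law $P_j$. Let $\Lambda_j(a)$ be the product of the likelihood ratios $P'_j/P_j$ over earlier informative rounds in which coordinate $j$ was $a$. Then
$$\Pr(a^t=\kappa)=\mathbb E_0\prod_j\frac{\Lambda_j(a_j^t)}A .$$
Put $\varphi(x)=x-1-\log x\ge0$. Minimizing $2\varphi(x)-x$ shows that $x\le1.4+2\varphi(x)$. Hence
$$\frac{\Lambda_j(a_j^t)}A\le\Psi_j:=0.7+\frac2A\sum_a\varphi(\Lambda_j(a)).$$
An informative round increases $\Psi_j$ in conditional expectation by $\frac2A\mathrm{KL}(P_j\|P_j')\le\frac{6p^2}A\Psi_j$. The increments are conditionally independent across $j$. So $\prod_j\Psi_j$, divided by $(1+6p^2/A)^k$ for each informative round so far, is a supermartingale. Therefore $\mathbb E_0\prod_j\Psi_j\le(0.7e^{0.06})^k\le0.8^k$. ∎

## C Missing Proofs for the Upper Bound

Put $\alpha=\varepsilon/(16H^2)$. The choice of $N$ gives $2b(N)\le\varepsilon/(16H)$. For large $C_1$ we also have $\iota\ge\log_2(4mHSAT_0/\delta)$.

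**Lemma C.1 (Termination).** *Algorithm 1 stops within $T_0$ episodes.*

*Proof.* Suppose it completes $T_0$ episodes without stopping.

**Steps $h\ge3$.** Let $M_h$ count the visits to unfrozen states at step $h$, and put $M_{H+1}=0$. A failed stage at step $h$ has $\hat w>\omega_{h+1}+\varepsilon/(16H)$. This is impossible for $h=H$. For $h<H$, frozen successors have width at most $\omega_{h+1}$ and the others have width $H$. So more than $\alpha N$ of the stage's transitions reach unfrozen states.

Each state has at most one stage that is successful or unfinished. Thus $M_h\le SN+M_{h+1}/\alpha$, and
$$M_3\le2SN\alpha^{-(H-3)}.$$

**Step 2.** Let $W$ be the sum over episodes of the width $w_2(s_2)$ read at step 1. The first visit to a state contributes $H$. A stage of length $2n$ contributes at most $2n(\hat w+2b(n))$, where $\hat w$ belongs to the preceding stage.

If $s$ is visited $T_s$ times, the square roots of its completed stage lengths sum to at most $3.5\sqrt{T_s}$. By Cauchy–Schwarz,
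$$W\le SH+2\omega_3T_0+2HM_3+140H\iota\sqrt{SAT_0}\le(0.01+0.25+0.01+0.08)\,\varepsilon T_0 .$$

**Step 1.** Each state at step 2 completes at most $\iota$ stages. So the abandoned and unfinished stages at step 1 occupy at most $(S\iota+1)N\le T_0/16$ episodes. All other stages at step 1 failed, and each has $\hat w>15\varepsilon/16$. Hence $W>(15/16)^2\varepsilon T_0$, a contradiction. ∎

For a stage at $(h,s)$, let $\pi^j$ be the product policy at its $j$-th visit. Let $U_i^j$ and $w^j$ be the step-$(h+1)$ vectors in force at that visit.

**Lemma C.2 (Good event).** *With probability at least $1-\delta$, every completed stage and every player satisfy*
$$\max_{a_i}\frac1n\sum_{j=1}^n(r_{i,h}+\mathbb P_hU_i^j)(s,a_i\times\pi^j_{-i})\le\hat v_i+b(n),\tag{3}$$
$$\frac1n\sum_{j=1}^n\big(r_{i,h}+\mathbb P_h(U_i^j-w^j)\big)(s,\pi^j)\ge\hat v_i-\hat w-b(n).\tag{4}$$

*Proof.* At each visit, draw rewards and a next state for every joint action, and reveal only those of the action played. Together with the opponents' actions, these draws define a loss in $[0,1]$ for each action of player $i$. Given the past, this loss vector is independent of her own draw.

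Fix a stage by its pair $(h,s)$ and its index. If it never finishes, pad it with zero losses and increments. By Theorem B.2, her regret is at most $6\iota\sqrt{An}$ except with probability $2e^{-\iota}$.

The quantities $\pi^j,U_i^j,w^j$ are predictable. For each $a_i$, Theorem B.1 with $B=H$ bounds the average in (3) by the corresponding average of counterfactual returns plus $H\sqrt{2\iota/n}$. With the regret bound this gives (3). Theorem B.1 with $B=2H$ gives (4). The total failure probability is at most $mHST_0(A+3)e^{-\iota}\le\delta$. ∎

*Proof of Theorem 3.1.* Work on the good event, and let $\hat\pi$ be the output. Call a record at $(h,s)$ *valid* if, for all $i$,
$$V^{\dagger,\hat\pi}_{i,h}(s)\le U_{i,h}(s)\qquad\text{and}\qquad V^{\hat\pi}_{i,h}(s)\ge U_{i,h}(s)-w_h(s).$$
Initial records are valid. We show by backward induction on $h$ that final records are valid.

Consider the stage that wrote a final record at $(h,s)$. Throughout that stage, every record at step $h+1$ was initial or final. For $h\ge2$ this holds because those records change at most once. For $h=1$ it holds because the stage was not abandoned and the algorithm stopped when it ended. Hence, pointwise for every $j$,
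$$V^{\dagger,\hat\pi}_{i,h+1}\le U_i^j,\qquad V^{\hat\pi}_{i,h+1}\ge U_i^j-w^j.$$

Since $\hat\pi_h(\cdot\mid s)=\frac1n\sum_j\pi^j$, equations (1), (3) and (4) give
$$V^{\dagger,\hat\pi}_{i,h}(s)\le\hat v_i+b(n),\qquad V^{\hat\pi}_{i,h}(s)\ge\hat v_i-\hat w-b(n).$$
Values lie in $[0,H-h+1]$, so the clipping in Step 3 preserves validity. Finally $w_1(s_1)\le\varepsilon$, so $\hat\pi$ is a Markov $\varepsilon$-CCE. ∎

## D Missing Proofs for the Lower Bound

Let $\bar p=D(k+3)p$. This bounds the total probe probability at any state. For large $C$ we have $\bar p\le\bar\varepsilon/2\le1/2$. Highways have total probability at most $(2D+1)/(6D)\le1/2$, so the transitions are well defined.

We have $D+2\le L$, $K(D+2)\le S$ and $\sum_{v<K}|v|=KD/2$. Hence $J\ge1$, and each step has at most $JK(D/2+2)+1\le S$ states. Extra players and states are dummies.

For a Markov policy, let $x(z)$ be the probability that the maze state $z$ fires when visited. Let $x_v$ be the largest $x(z)$ over the entrances of maze $v$. Call $v$ *solved* if $x_v\ge1-\eta/2$. Call a copy *finished* if its node $K$ is solved.

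### D.1 Equilibria Finish Half of the Copies

**Lemma D.1.** *Suppose the keys at each hub are distinct. Then every Markov $\varepsilon$-CCE finishes at least half of the copies.*

*Proof.* In payoff units, no deviation gains more than $2\varepsilon$. We divide all gains by $p$ and put $\zeta=6Q^2\varepsilon/p$. Then the gains of any $2Q^2+1$ or fewer players, each deviating alone, sum to at most $\zeta$.

Probabilities below refer to the uniform hub, the joint action there, and the seeds. In each copy define the *reference path* $v_1^*,\dots,v_D^*$. It starts at $K/2$ and turns right at $v$ exactly when $x_v\ge1/2$. Let $O_d$ be the event that the walk visits $v_d^*$. Let $W_d$ be the event that it visits another node of depth $d$, and put $e_d=\Pr(W_d)$. When $d$ is fixed, write $x=x_{v_d^*}$.

A member of team $d$ cannot affect which node of depth $d$ is visited, and she has no payoff in mazes of other depths. Only solvers affect highways, and hub solvers have no later payoffs. So a team member's gain comes entirely from Rules 1–4 at depth $d$.

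**Navigators.** At depth $d$, let $\mathsf L$ and $\mathsf R$ be the indicators that the consulted left and right navigators move. Let $z_{\rm a}$ and $z_{\rm r}$ be the entrances named by the auditor and the right navigator. The parts of their payoffs that depend on their own actions are
$$\text{left: }\mathsf L(\eta-x(z_{\rm a})),\qquad\text{auditor: }\mathsf L\,x(z_{\rm a}),\qquad\text{right: }\mathsf R(x(z_{\rm r})-1+\eta).$$

Consider the following deviations.

- The auditor names a best entrance of $v_d^*$.
- A navigator $(\xi,y)$ with $y\ne f_{v_d^*}(\xi)$ passes.
- The other left navigators move exactly when $x<\eta$.
- The other right navigators name a best entrance of $v_d^*$ if $x>1-\eta$, and otherwise pass.

On $O_d$ the gains sum to at least
$$\Gamma_d=(\eta-x)_+(1-\mathsf L)+(x-\eta)_+\mathsf L+(x-1+\eta)_+(1-\mathsf R)+(1-\eta-x)_+\mathsf R .$$

On $W_d$ the three actual payoffs sum to at most $2\eta$. The deviation payoffs are nonnegative unless the visited node's polynomial agrees with $f_{v_d^*}$ at $\xi_d$. In that case they sum to at least $-2$. The visited node is independent of $\xi_d$, so agreement has conditional probability at most $\eta$. Therefore
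$$\mathbb E[\mathbb 1_{O_d}\Gamma_d]\le4\eta e_d+\zeta.\tag{5}$$

A turn away from the reference path forces $\Gamma_d\ge1/4$. So $e_1=0$ and $e_{d+1}\le(1+1/D)e_d+4\zeta$. It follows that, for all $d\le D$,
$$e_d\le11D\zeta,\qquad\mathbb E[\mathbb 1_{O_d}\Gamma_d]\le4\zeta.\tag{6}$$

Call $v$ *decided* if it is solved or $x_v\le\eta/2$. If $v_d^*$ is decided and the walk does not continue from it along the reference path, then $\Gamma_d\ge\eta/2$. Hence, for $d<D$,
$$\Pr(O_d,\ v_d^*\text{ decided},\ \text{not }O_{d+1})\le128D\zeta.\tag{7}$$

**Guides and relays.** Let $g$ be the entrance named by the guide, and let $c'$ be the string shown by the relays. Write $c=c_{v_d^*}$. Let the guide deviate to a best entrance of $v_d^*$, and relay $j$ to the bit $c_j$. On $W_d$ they lose at most $k+1$ and $1$ respectively. By (6),
$$\mathbb E[\mathbb 1_{O_d}(x-x(g))]\le23kD\zeta,\qquad\mathbb E[\mathbb 1_{O_d}\,x(g)\,\mathbb 1\{c'_j\ne c_j\}]\le12D\zeta.$$
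We also have
$$x\,\mathbb 1\{c'\ne c\}\le(x-x(g))+x(g)\sum_j\mathbb 1\{c'_j\ne c_j\}.\tag{8}$$
Combining these bounds gives
$$\Pr(O_d,\ x\ge\eta/2,\ c'\ne c)\le1120kD^2\zeta.\tag{9}$$

**Hub solvers.** Let solver $j$ deviate to $\kappa_{s,v_d^*,j}$. It loses at most $1$ on $W_d$. Summing over $j$,
$$\Pr(O_d,\ v_d^*\text{ unlocked},\ \text{team }d\text{ does not play }\kappa_{s,v_d^*})\le12kD\zeta.\tag{10}$$

**A highway to an unsolved node.** In each unfinished copy choose a pivot $u$ and a target $u'$.

- If some reference node is undecided, let $u=u'$ be the first one.
- Otherwise let $u$ be the last solved reference node, or $0$ if there is none, and let $u'=u+1$. By the binary search invariant, $u'$ is an unsolved reference node or is $K$.

In both cases $u'$ is unsolved. If $u=0$, highway $u'$ is always open. If $u\neq0$, all reference nodes before $u$ are decided. Moreover, every $v\in\mathrm{Pre}(u)$ is a reference node with $x_v\ge\eta/2$.

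Outside the events in (7), (9) and (10), the walk therefore reaches $u$, the node $u$ is unlocked, and its key is played. Keys are distinct, so highway $u'$ is open. Let $\phi$ be the fraction of unfinished copies. Summing the three bounds over $d$ gives
$$\Pr(\text{the copy is unfinished and highway }u'\text{ is open})\ge\phi-1260kD^3\zeta.\tag{11}$$

**Mazes.** At every maze state, each player of that step has a weakly dominant action. It is a best child for the guide, $c_{v,j}$ for relay $j$, and $\theta_{v,j}$ for solver $j$. Let $\rho(z)\ge0$ be the sum of their gains at $z$ from these deviations.

Let $z^3,\dots,z^H$ be the path to $\lambda_{u'}$. A union bound gives $1-x(z^H)\le\rho(z^H)$. For $h<H$, inequality (8) applied to the children of $z^h$ gives $x(z^{h+1})(1-x(z^h))\le\rho(z^h)$. This implies
$$1-x(z^h)\le\rho(z^h)+1-x(z^{h+1}).$$
Hence $\sum_h\rho(z^h)\ge1-x(z^3)>\eta/2$.

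An open highway leads to each $z^h$ with probability at least $1/(6DH)$. There are at most $H(k+1)$ maze players. By (11),
$$(\phi-1260kD^3\zeta)\cdot\frac1{6DH}\cdot\frac\eta2\le\frac{2\varepsilon H(k+1)}p .$$
Since $Q\le32D^2$, this gives $\phi=O(L^8\varepsilon/p)$. So $\phi\le1/2$ when $C_0$ is large. ∎

### D.2 Finishing a Copy Is Expensive

Define
$$N_0=\Big\lfloor\frac A{100p^2}\Big\rfloor,\qquad N_1=\frac A{10^7kD^2p^2},\qquad G=\Big\lfloor\frac{JKN_0}8\Big\rfloor.$$
Let $T\le SA\Phi/\bar\varepsilon^2$ be the episode budget. We have $\Phi/(2L)\le K\le4\Phi$ and $JK^2\ge S\Phi/(4L^2)$. For large $C$ it follows that
$$T\le2^{2L},\qquad N_0\ge\max\{10L,N_1\},\qquad T\le JK^2N_1/16000.\tag{12}$$
Since $\bar p\le\bar\varepsilon/2$ and $2(A-1)\ge A$, we also have
$$F\bar p^{-(H-2)}\ge\min\{K\Phi,\Phi^2\}\ge K^2/16.\tag{13}$$

**Lemma D.2.** *Fix a copy and an algorithm with budget $T$. Over the hidden variables and the run, the output finishes this copy with probability at most $0.01$.*

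*Proof.* Let $t(v)$ be the first episode in which $\lambda_v$ fires, or $\infty$ if it never does. For $v<K$ put $\tau(v)=\max_{u\in\mathrm{Pre}(v)}t(u)$, with $\tau(0)=0$. Whenever we study one hidden variable, we condition on all the others.

**Passwords are not guessed.** Fix $v<K$. Modify the game so that comparisons with $c_v$ always fail and $\lambda_v$ never fires. The modified run is independent of $c_v$. It agrees with the real run until $\lambda_v$ fires or a comparison succeeds.

There are at most $HT$ comparisons with $c_v$. So, except with probability $KHT2^{-k}$, no node $v$ is unlocked in an episode $t\le\tau(v)$.

**Keys take time.** Fix a hub $s$ and a node $v<K$. Modify the game so that $\kappa_{s,v}$ opens no highway, and affects payoffs only during the first $N_0$ visits to $s$ at which $v$ is unlocked. Lemma B.4 applies to this process. It agrees with the real process until the key is played or those visits are exceeded.

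Hence, except with probability $K^2T\,0.8^k$, every play of a key $\kappa_{s,v}$ is preceded by more than $N_0$ such visits.

Hubs are drawn independently and uniformly. Except with probability $KT(e/8)^{N_0}$, no hub of the copy is visited more than $N_0$ times in $G$ consecutive episodes.

Let $\mathcal E$ be the event that none of these three exceptions occurs. By (12), $\Pr(\mathcal E^c)\le0.001$. On $\mathcal E$,
$$\text{a key for }v\text{ is played only in episodes }t>\tau(v)+G.\tag{14}$$

**Shortcuts are costly.** Say that $v<K$ is *bypassed* if $t(v)\le T$ and highway $v$ is not entered in any episode up to $t(v)$. Put
$$Z=\sum_{v\text{ bypassed}}|v|.$$
Call a bypass *cheap* if the firing occurs within the first $F_vN_1$ visits to leaves of maze $v$.

To bound the probability of a cheap bypass, redirect highway $v$ to the absorbing state and suppress the firing of $\lambda_v$. Keep the solvers' payoffs in maze $v$ only during the first $F_vN_1$ leaf visits. Call the resulting law $P_{\lambda,\theta}$, where $(\lambda,\theta)=(\lambda_v,\theta_v)$. Let $P_0$ be the law when these payoffs are removed too. It does not depend on $(\lambda,\theta)$.

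Under the natural coupling, a cheap bypass implies that $\theta$ is played at $\lambda$ during those visits. Averaged over $(\lambda,\theta)$, this event has $P_0$-probability at most $N_1A^{-k}$. The chain rule bounds the average of $\mathrm{KL}(P_0\|P_{\lambda,\theta})$ by $2p^2kN_1/A$. By Pinsker's and Jensen's inequalities, a cheap bypass has probability at most
$$N_1A^{-k}+\sqrt{p^2kN_1/A}\le\frac1{1000D}.$$

A bypass that is not cheap uses more than $F_vN_1$ episodes that reach a leaf of maze $v$ by probes alone. The expected number of such episodes in the whole copy is at most $T\bar p^{H-2}/J$. Also $|v|\le KF_v/F$. Using (12) and (13),
$$\mathbb EZ\le\frac{KD}2\cdot\frac1{1000D}+\frac{KT\bar p^{H-2}}{FJN_1}\le0.0015K.$$
Hence $\Pr(Z\ge K/4)\le0.006$.

**Reaching the last node.** Suppose $\mathcal E$ holds and highway $K$ is entered. Then a key for $K-1$ was played, so $\tau(K-1)\le T$. Start at $v=K-1$ and apply the following rule while $v\ge2$.

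- If $v$ is bypassed, replace it by $v-|v|$. This does not increase $\tau$.
- Otherwise highway $v$ was entered by episode $t(v)\le\tau(v)$. It was opened by a key for $v$ or for $v-1$. By (14) it was a key for $v-1$, and $\tau(v-1)<\tau(v)-G$. Replace $v$ by $v-1$.

It follows that $K-2\le Z+T/G$. By (12), $T/G\le K/1000$. Since $K\ge4$, we get $Z\ge K/4$. Thus highway $K$ is entered with probability at most $0.007$.

Maze $K$ has no other access, and $c_K$ occurs in no lock. If highway $K$ is redirected to the absorbing state, the output is independent of $(\lambda_K,\theta_K,c_K)$. In that process $\mathbb Ex_K\le K2^{-k}$. So in the real process, the probability of finishing without entering highway $K$ is at most $2K2^{-k}$. Adding the two bounds proves the lemma. ∎

### D.3 Proofs of the Main Results

*Proof of Theorem 4.1.* By Lemma D.2 and Markov's inequality, the output finishes at least half of the copies with probability at most $0.02$. Two keys at some hub coincide with probability at most $JK^32^{-k}\le0.01$. By Lemma D.1, the success probability averaged over the hidden variables is at most $0.03$. Some choice of these variables gives the required game. ∎

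*Proof of Corollary 4.2.* Theorems 3.1 and B.3 give the upper bound. For the lower bound, replacing $\bar\varepsilon$ by $\varepsilon$ in Theorem 4.1 changes it by a factor $L^{O(H)}$.

The term $(A/\varepsilon)^{(H-2)/2}$ is the geometric mean of $A^{H-2}$ and $\varepsilon^{-(H-2)}$. By the assumption on $A$, both are at least $\min\{S,\varepsilon^{-(H-2)}\}$. So this term can be dropped from the minimum. ∎

*Proof of Corollary 4.3.* Fix $H>2+2\gamma/c$. Take $A=2$, $S=\lceil\varepsilon^{-(H-2)/2}\rceil$ and $m=\lceil CL^5\rceil$, and let $\varepsilon\to0$. Theorem 4.1 requires $\widetilde\Omega(S^2)$ episodes. The proposed bound is
$$\widetilde O\big(S^2\varepsilon^{c(H-2)/2-\gamma}\big),$$
which is smaller by a power of $\varepsilon$.

To make rewards deterministic, modify the game as follows. At step $h$, exit with probability $1/(H-h+1)$, and otherwise make the original transition. On exit, choose a player $i$ uniformly. With probability $r_{i,h}(s,\boldsymbol a)$, move to a state that pays her $1$ and then leads to absorption. Otherwise move directly to absorption. There are no other rewards.

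The new game has horizon $H+1$ and $S+m+1$ states. All Markov values and best-response values at $s_1$ are divided by exactly $Hm$. One of its episodes can be simulated from one original episode. So learning it to accuracy $\varepsilon/(Hm)$ is at least as hard as learning the original game to accuracy $\varepsilon$. Since $m$ is polylogarithmic, the same contradiction follows. ∎
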